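# Weak-Coupling Functions Determine the Phase Reduction of Two Analytic Oscillators for as Long as It Persists

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order phase reduction produces a power series in the coupling strength. The series can diverge, and the exact phase equation is in general only finitely differentiable, so it is unclear what the series says at a fixed coupling strength. We prove that, for two real-analytic oscillators, it determines the exact phase equation on every interval $[0,\bar\varepsilon]$ over which the invariant torus remains a normally attracting graph over the phases and the first phase keeps advancing. No smallness, symmetry or genericity is assumed, and the interval may contain bifurcations. For pairs that stay locked in a fixed ratio, including all symmetric pairs, we give a summation procedure with finitely many stages. The procedure also applies to $N$ oscillators if, for a dense set of coupling strengths, the unstable manifolds of hyperbolic periodic orbits of bounded period are dense in the torus. Two examples show that simpler summations fail. For two complex Ginzburg–Landau (CGL) oscillators the series diverges for almost all parameters and phases, and for another pair its Borel sum exists but is not the phase equation.

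## 1 Introduction

Phase reduction replaces each member of a network of limit-cycle oscillators by one angle [1]. The classical theory is first order in the coupling strength $\varepsilon$, so it cannot describe locked states that appear or change stability as $\varepsilon$ grows. Such transitions are a main reason for studying strongly coupled biological and chemical oscillators.

Several authors have therefore computed further terms. Wilson and Ermentrout [2] obtained the second order in isostable coordinates, and León and Pazó [3] treated the CGL model. Park and Wilson [4] gave a hierarchy that can be continued to any order. They followed stability boundaries of the CGL model at tenth order and found a new locked state of two thalamic neurons at fourth order. Their scheme holds the phase differences fixed while solving for the amplitudes, and it averages to first order. Hierarchies without these two approximations appear in [5, 6, 7], and we use one of that kind. See [8, 9] for comparisons of the methods.

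These expansions are asymptotic as $\varepsilon\to0$, yet they are used at finite $\varepsilon$. The program of [4] thus depends on a question that no finite-order error estimate answers: do the coupling functions of all orders determine the phase dynamics at strong coupling, even past the birth of new locked states?

In this paper, we answer this question affirmatively for analytic pairs, for as long as the phase reduction persists. The construction starts from the *unstable* locked states. When the series is re-expanded about such a state, every coefficient converges in $\varepsilon$ and continues analytically along the branch. These coefficients give the phase equation on the unstable manifold of the state. At a bifurcation, a one-sided Taylor series of the solution already found takes the place of the weak-coupling series, and the construction restarts. A separate, nonconstructive argument handles coupling strengths without hyperbolic periodic orbits.

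The closest results that we know are local in the parameter. De Maesschalck and Kenens [10] proved summability of slow manifolds near certain equilibria of the slow flow, and Nikolaev [11] proved Borel summability for a class of singularly perturbed systems. Kristiansen and Szmolyan [12] describe the resonances and loss of analyticity near a saddle-node. Two of our ingredients are well known: the convergence of Lyapunov–Schmidt expansions for periodic orbits, and the analytic continuation of an invariant manifold from a fixed point [13, 14]. To our knowledge, the continuation in $\varepsilon$ through bifurcations is new.

Section 2 states the theorems and derives the procedure, first for $N$ oscillators and then for $N=2$. Section 3 treats the examples, and Section 4 discusses limitations. Two technical arguments are in the appendices.

## 2 Derivation

Consider the network
$$\dot X_i=F_i(X_i)+\varepsilon\sum_{j=1}^N a_{ij}G_{ij}(X_i,X_j),\qquad i=1,\dots,N.\tag{1}$$
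All functions are real analytic, and each $F_i$ has an exponentially stable limit cycle of frequency $\omega_i>0$. A pair is *symmetric* if (1) is unchanged when the two oscillators are exchanged.

Let $\theta_i\in\mathbb T=\mathbb R/2\pi\mathbb Z$ be the asymptotic phase. Complete it to analytic coordinates $(\theta_i,\psi_i)$ with $\psi_i=0$ on the cycle, keeping all transverse directions. Transporting these coordinates by the uncoupled flow, we can cover any compact part of the basin. Then (1) becomes
$$\dot\theta=\omega+\varepsilon Z(\theta,\psi),\qquad \dot\psi=R(\theta,\psi)+\varepsilon I(\theta,\psi),\qquad R(\theta,0)=0.\tag{2}$$
Only the form (2) will be used.

We seek formal series $\hat w=\sum_{k\ge1}\varepsilon^kw^{(k)}(\theta)$ and $\hat f=\sum_{k\ge0}\varepsilon^kf^{(k)}(\theta)$ with
$$\hat f=\omega+\varepsilon Z(\theta,\hat w),\qquad \partial_\theta\hat w\,\hat f=R(\theta,\hat w)+\varepsilon I(\theta,\hat w).\tag{3}$$
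At order $k$, this prescribes $(\omega\cdot\partial_\theta-\partial_\psi R(\theta,0))w^{(k)}$ in terms of lower orders. Integration over the past gives a unique bounded solution, which is analytic. We call the $f^{(k)}$ the *coupling functions*.

**Definition.** The phase reduction *persists on* $[0,\bar\varepsilon]$ if there is a $C^1$ function $w(\theta,\varepsilon)$, defined for $\varepsilon$ in a neighborhood of this interval, such that:

- $w(\cdot,0)=0$;
- each graph $\psi=w(\theta,\varepsilon)$ is an attracting, normally hyperbolic invariant torus of (2);
- the first component of $f=\omega+\varepsilon Z(\theta,w)$ is positive.

We call $\dot\theta=f(\theta,\varepsilon)$ the *exact phase equation*.

Such a torus persists and varies continuously under $C^1$ perturbations, and it contains every invariant set in a fixed neighborhood. It is $C^K$, jointly with parameters, if the normal contraction dominates the $K$th power of the tangential contraction [15, 16]. In particular, $w$ is unique.

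Fix an integer $r\ge1$ and a section $\theta_1=\tau$, with coordinates $\varphi=(\theta_j-\theta_1)_{j\ge2}$. Let $p_\varepsilon$ be the $r$th return map of the exact phase equation.

**Theorem 1.** *Suppose that two analytic pairs of oscillators have the same coupling functions $f^{(k)}$, $k\ge0$, and that both phase reductions persist on $[0,\bar\varepsilon]$. Then their exact phase equations coincide for every $\varepsilon\in[0,\bar\varepsilon]$.*

The two pairs may have different vector fields and different dimensions.

**Theorem 2.** *Suppose that the phase reduction of an analytic network persists on $[0,\bar\varepsilon]$. Assume that one of the following holds for some $r$.*

*(a) $N=2$, and $p_\varepsilon$ has a fixed point for every $\varepsilon\in[0,\bar\varepsilon]$. This holds with $r=1$ for every symmetric pair.*

*(b) $N$ is arbitrary, and for a dense set of $\varepsilon\in[0,\bar\varepsilon]$ the union of the unstable manifolds of the hyperbolic fixed points of $p_\varepsilon$ is dense in $\mathbb T^{N-1}$.*

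*Then the procedure of Section 2.3 recovers $f$ on $\mathbb T^N\times[0,\bar\varepsilon]$ from the coupling functions alone, in finitely many stages.*

The density in (b) holds, for example, for a Morse–Smale first return map whose periods divide $r$. No condition is placed on the bifurcations.

### 2.1 Local Models at Locked States

Let $P_\varepsilon(\varphi,\psi)$ be the $r$th return map of (2), and put $Q=(P_\varepsilon,\varepsilon)$. This map is analytic near the invariant $C^1$ manifold $M=\{\psi=w\}$ in $(\varphi,\psi,\varepsilon)$-space. It suffices to recover, for each $\tau$, the function
$$U(\varphi,\varepsilon)=\big(p_\varepsilon(\varphi),\,f(\tau,\tau+\varphi,\varepsilon)\big).$$
It is the restriction to $M$ of an analytic function $\mathcal O(\varphi,\psi,\varepsilon)$.

A *locked state* is a fixed point $z\in M$ of $Q$. The eigenvalues of $DQ(z)$ normal to $M$ lie inside the unit circle. Hence, near $z$ and in a suitable norm,
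$$|(\psi-w)\circ Q|\le\alpha|\psi-w|,\qquad\alpha<1.\tag{4}$$
Thus a point whose backward orbit stays near $z$ lies on $M$. Also, the center-unstable space of $DQ(z)$ is tangent to $M$.

**Lemma 1.** *Let $Q_s(u,v)$ be an analytic family of local diffeomorphisms fixing the origin, with $DQ_0(0)=\operatorname{diag}(L,A)$. Suppose that the eigenvalues of $L$ have modulus at least one and those of $A$ have modulus less than one.*

*(i) There is a unique formally invariant graph $v=h(u,s)$ with $h(0,s)=0$ and $\partial_uh(0,0)=0$. Uniqueness also holds to each finite order. The coefficient of each monomial in $u$ is a convergent series in $s$.*

*(ii) Let $S$ be a set on which $v=o(|u|)$ at the origin, with $Q_0^{-1}z\in S$ for all small $z\in S$. Let $h_K$ be the truncation of $h(\cdot,0)$ at degree $K$. Then $v=h_K(u)+O(|u|^{K+1})$ on $S$, for every $K$.*

*Proof.* (i) At $s=0$, the derivative of the degree-$j$ invariance equation with respect to the degree-$j$ part $g$ of $h$ is $g\mapsto g\circ L-Ag$. Its eigenvalues are $\lambda_1\cdots\lambda_j-\mu$, with $|\lambda_i|\ge1>|\mu|$. None is zero, so the analytic implicit function theorem applies degree by degree.

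(ii) Choose norms with $\|A\|<\alpha<1$ and $\|L^{-1}\|<c$, where $c>1$ and $\alpha c^{K+1}<1$. The function $E=v-h_K(u)$ satisfies $|E\circ Q_0|\le\alpha|E|+C|u|^{K+1}$ near the origin. Let $m(t)$ be the supremum of $|E|$ over the points of $S$ with $\max(|u|,|v|)\le t$. For small $t$,
$$m(t)\le\alpha\, m(ct)+C't^{K+1}.$$
Iterating this inequality shows that $m(t)/t^{K+1}$ is bounded. ∎

Applied to $Q$ at a locked state $z$, part (i) gives a formal center-unstable manifold. It projects isomorphically onto a formal submanifold $\hat C$ of $(\varphi,\varepsilon)$-space. Restricting $\mathcal O$ to it gives a formal function $\hat U$ on $\hat C$, whose first component we denote by $\hat p$. We call $(\hat C,\hat U)$ the *local model* at $z$. The same construction for $P_\varepsilon$, with $\varepsilon$ held fixed, gives the *slice model* at $z$.

**Lemma 2.** *The local model at a locked state with $\varepsilon=\varepsilon_0$ is determined by the coupling functions if $\varepsilon_0=0$, and by the values of $U$ for $0\le\varepsilon\le\varepsilon_0$ if $\varepsilon_0>0$.*

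*Proof.* The map $p_0$ is a translation, so it is the identity if it has a fixed point. In that case $\psi=\hat w$ is the formal center-unstable manifold, by uniqueness. Thus $\hat C$ is the whole space, and $\hat U$ is obtained by integrating $\dot\theta=\hat f$ order by order.

Let $\varepsilon_0>0$. The known values determine the derivative of the $C^1$ map $(p_\varepsilon,\varepsilon)$ at the locked state, and hence its center-unstable space $E^{cu}$. The coordinate $\varepsilon$ is nonconstant on $E^{cu}$. Choose any locally backward invariant graph over a half-neighborhood $E^{cu}\cap\{\varepsilon\le\varepsilon_0\}$ that is tangent to $E^{cu}$. This choice involves only known values, and such a graph exists by the center-unstable manifold theorem [17, Chapter 5].

Its lift to $M$ satisfies the hypothesis of Lemma 1(ii). Therefore $\hat C$ is the asymptotic expansion of the graph, and $\hat U$ is the asymptotic expansion of $U$ on it. Expansions on a half-neighborhood are unique. ∎

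If $p_{\varepsilon_0}$ has no contracting direction at $z$, then $\hat U$ is simply the one-sided Taylor series of $U$. It need not converge.

### 2.2 Branches of Locked States

**Lemma 3.** *Let $z$ be a locked state. Projection gives a bijection between germs of analytic arcs $\gamma(s)$ of locked states with $\gamma(0)=z$ and convergent arcs in $\hat C$ that are fixed by $\hat p$. For such an arc and each $K$, the local model at $z$ determines, for all small $s$, the multipliers of $\gamma(s)$ of modulus at least one and the $K$-jet of its slice model.*

*Proof.* Take linear coordinates $(u,\varepsilon)$ on the center-unstable space of $DQ(z)$ and $v$ on the stable space. Write the formal manifold as $v=h(u,\varepsilon)$, and put $E=v-h$. Formal invariance gives $E\circ Q=(A+\cdots)E$, where the dots vanish at $z$. Since $1-A$ is invertible, $E$ vanishes on every arc of fixed points. Such an arc therefore projects into $\hat C$.

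Conversely, a fixed arc in $\hat C$ lifts to a formal arc of fixed points of $Q$. The $v$-component of the fixed point equation has a unique solution
$$v=v_*(u,\varepsilon),\tag{5}$$
which is analytic. Projection to $(\varphi,\varepsilon)$ is an immersion on (5). Hence the lift converges whenever the projected arc does, and it lies on $M$ by (4).

Now write $\gamma=(u(s),\varepsilon(s),v(s))$. The series
$$h(u(s)+x,\varepsilon(s))-v(s)\tag{6}$$
defines a formally invariant graph for the family $P_{\varepsilon(s)}$, centered at $\gamma(s)$. By Lemma 1(i), each of its coefficients in $x$ converges in $s$. So, for given $K$ and small $s$, we have a graph that is invariant to order $K$. Its projection, the map induced on it and the restriction of $\mathcal O$ to it are obtained to order $K$ by substitution in the local model.

For small $s$, the multipliers transverse to this graph lie inside the unit circle. The center-unstable graph of the induced map is thus tangent to the center-unstable space of $P_{\varepsilon(s)}$ and invariant to order $K$. By uniqueness, it gives the $K$-jet of the slice model. ∎

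The reconstruction starts from certain locked states, which we call *seeds*. In case (a), they are the locked states with $p_\varepsilon'\ge1$. In case (b), they are the hyperbolic locked states.

**Lemma 4.** *There is a partition $0=\varepsilon_0<\dots<\varepsilon_J=\bar\varepsilon$, independent of $\tau$, with the following properties.*

- *Over each $(\varepsilon_j,\varepsilon_{j+1})$ the seeds form finitely many analytic branches. In case (a), they may instead fill the whole circle, and then the lines $\varphi=\mathrm{const}$ serve as branches.*
- *Each branch is analytic at its left endpoint in the variable $s=(\varepsilon-\varepsilon_j)^{1/\nu}$, for some integer $\nu\ge1$.*
- *Along each branch, every jet of the slice model is analytic.*

*Proof.* By (4), the locked states with $0\le\varepsilon\le\bar\varepsilon$ form a compact semianalytic set. Seeds are selected by a semialgebraic condition on $DP_\varepsilon$. They therefore form a set definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. A definable set is a finite union of analytic cells, and a bounded definable function of one variable has convergent one-sided Puiseux expansions [18]. This proves the first two claims wherever the fibers are finite. In case (b) they are discrete, hence finite.

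In case (a), near a locked state with multiplier one, the locked states are the zeros of one analytic function on the surface (5). This surface is a graph over $(\varphi,\varepsilon)$. The nonisolated fixed points of $p_\varepsilon$ therefore form an open and closed set, so the fixed set is finite or the whole circle. If it is the whole circle on an interval of $\varepsilon$, that analytic function vanishes identically near these points, including those at the endpoints. Then $M$ coincides with (5) and is analytic there.

The third claim is Lemma 1(i), since the center-unstable dimension is constant along a branch. The flow conjugates different sections analytically, so one partition serves for all $\tau$. ∎

Any finer partition also works. We need only keep the points near which the seeds fail to have the form in the first claim. Lemmas 2 and 3, applied to arcs on both sides, recognize such a point from the values of $U$ below it. The partition is therefore not additional input.

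### 2.3 Reconstruction for $N$ Oscillators

We use Mittag-Leffler summation [19, §§4.11, 8.10]. If $\sum a_nt^n$ has positive radius of convergence and continues analytically along the segment $[0,t]$, then the value of the continuation is
$$\lim_{\eta\downarrow0}\sum_{n\ge0}\frac{a_nt^n}{\Gamma(1+\eta n)}.\tag{7}$$

Stage $j$ starts from the coupling functions if $j=0$, and from $U$ on $[0,\varepsilon_j]$ otherwise. It has four steps.

1. Form the local models at $\varepsilon_j$ (Lemma 2).
2. Find the branches of seeds that leave $\varepsilon_j$, and the jets of their slice models for small $s$ (Lemma 3).
3. Continue each jet analytically over $(\varepsilon_j,\varepsilon_{j+1})$ (Lemma 4).
4. Sum each slice model over the unstable set of its seed, and extend the result by continuity.

*Proof of Theorem 2(b).* Only step 4 remains to be justified. The local unstable manifold of a hyperbolic fixed point of $P_\varepsilon$ is analytic, and it lies in $M$ by (4). Hence the slice model converges and describes $U$ on this manifold.

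By the Poincaré–Dulac theorem, the expanding map on this manifold is analytically conjugate to a polynomial automorphism $\Lambda$ of a Euclidean space, with $\Lambda^{-n}\to0$ locally uniformly. Let $\Phi$ be the conjugacy, regarded as a map into $(\varphi,\psi)$-space. The map $\Lambda$, the germ of the $\varphi$-component of $\Phi$, and the germ of $\mathcal O\circ\Phi$ can all be computed from the slice model.

The identity $\Phi=P_\varepsilon^n\circ\Phi\circ\Lambda^{-n}$ extends $\Phi$ to an analytic parametrization of the global unstable manifold. Applying (7) along rays therefore gives the projection of this manifold and the values of $U$ on it. By hypothesis (b), we obtain $U$ on a dense subset of $\mathbb T^{N-1}\times[\varepsilon_j,\varepsilon_{j+1}]$. Continuity completes the stage, and induction on $j$ completes the proof. ∎

### 2.4 Reconstruction and Uniqueness for $N=2$ Oscillators

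*Proof of Theorem 2(a).* For a symmetric pair, uniqueness makes the torus symmetric. The diagonal is then invariant, so $\varphi=0$ is fixed.

Under hypothesis (a), $p_\varepsilon$ is an orientation-preserving circle diffeomorphism with a fixed point. A point that is not fixed converges monotonically, in backward time, to a fixed point with multiplier at least one. The seeds and their unstable intervals therefore cover all but finitely many points of the circle. It suffices to recover $U$ on them.

A branch $\varphi(s)$ of seeds begins at a locked state with multiplier at least one. There $\hat C$ is the whole plane, and (6) reduces to the substitution
$$\hat U(\varphi(s)+x,\ \varepsilon_j+s^\nu)=\sum_{m\ge0}U_m(s)x^m,\qquad U_m(s)=\sum_{l\ge0}c_{ml}s^l.$$
Each $U_m$ converges near $s=0$ and continues analytically along the branch. The value of $U$ at the seed is $U_0(s)$. This settles the case in which the whole circle is fixed.

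If the multiplier exceeds one, the unstable manifold is an analytic curve contained in a $C^1$ graph. Hence $U$ is analytic on the unstable interval, and two applications of (7) give
$$U(\varphi(s)+x,\ \varepsilon_j+s^\nu)=\lim_{\eta\downarrow0}\sum_{m\ge0}\frac{x^m}{\Gamma(1+\eta m)}\ \lim_{\eta'\downarrow0}\sum_{l\ge0}\frac{c_{ml}s^l}{\Gamma(1+\eta'l)}\tag{8}$$
throughout that interval.

Finally, suppose that the seed is isolated and has multiplier one. Its formal return map is $x+cx^{k+1}+\cdots$ with $c\ne0$, since a formal curve of fixed points would coincide with a slice of (5). On a side where the seed repels, Appendix A shows that for small $x$,
$$U=\int_0^\infty e^{-t}\,\mathcal B(xt^{1/k})\,dt,\qquad \mathcal B(\xi)=\sum_{m\ge0}\frac{U_m(s)\xi^m}{\Gamma(1+m/k)},\tag{9}$$
where $\mathcal B$ is continued along the real ray. It also shows that $w$ is analytic for small $x\neq0$ on that side. Iterating $P_\varepsilon$ spreads this analyticity over the open unstable interval, so (9) and analytic continuation give $U$ there. ∎

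One case needs no restart. Suppose that a symmetric pair has a synchronous state with multiplier greater than one for $0<\varepsilon\le\bar\varepsilon$. Then $\varphi=0$ is a single branch of seeds, and (8) reads
$$f(\tau,\tau+\varphi,\varepsilon)=\lim_{\eta\downarrow0}\sum_{m\ge0}\frac{\varphi^m}{m!\,\Gamma(1+\eta m)}\ \lim_{\eta'\downarrow0}\sum_{k\ge0}\frac{\varepsilon^k\,\partial_{\theta_2}^mf^{(k)}(\tau,\tau)}{\Gamma(1+\eta'k)}.\tag{10}$$
This holds for all $0<\varepsilon\le\bar\varepsilon$ and all $\varphi$ strictly between the locked states on either side of synchrony.

To cross coupling strengths without hyperbolic periodic orbits, we use the following lemma. It is proved in Appendix B.

**Lemma 5.** *Let two analytic networks have the same coupling functions, and let both phase reductions persist and coincide on $[0,\varepsilon_0]$, where $\varepsilon_0\ge0$. Suppose that the derivative of the time-$t$ map of $\dot\theta=f(\theta,\varepsilon_0)$ is uniformly bounded by $e^{o(|t|)}$ as $t\to\pm\infty$. Then the exact phase equations coincide near $\varepsilon_0$.*

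*Proof of Theorem 1.* Let $[0,\varepsilon_0]$ be the largest initial interval on which the phase equations coincide, and suppose that $\varepsilon_0<\bar\varepsilon$. Let $p$ be their common first return map at $\varepsilon_0$.

If $p$ has a hyperbolic periodic point, this point persists in both systems. For $r$ equal to its period, both return maps have fixed points just above $\varepsilon_0$. Apply one stage of the procedure to both systems, on an interval starting at $\varepsilon_0$ in a common refinement of their partitions. The inputs agree, so the outputs agree.

Otherwise, $\int\log p'\,d\mu=0$ for every invariant probability measure $\mu$. For a rational rotation number, this holds because ergodic measures lie on periodic orbits. For an irrational one, unique ergodicity makes $n^{-1}\log(p^n)'$ converge uniformly to a constant. The constant is zero because $\int_{\mathbb T}(p^n)'=2\pi$. It follows that $\sup|\log(p^n)'|=o(|n|)$. The derivative of the flow is triangular and is bounded in the flow direction, so Lemma 5 applies.

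In both cases the equations coincide beyond $\varepsilon_0$, a contradiction. ∎

**Corollary.** *Let $\mathcal K$ be a family of pairs (2) that is compact under uniform convergence on a fixed complex neighborhood of their common domain. Suppose that every phase reduction in $\mathcal K$ persists on $[0,\bar\varepsilon]$. For each $\delta>0$ there is an order $K$ such that any two members with the same $f^{(0)},\dots,f^{(K)}$ have exact phase equations within $\delta$ on $\mathbb T^2\times[0,\bar\varepsilon]$.*

*Proof.* Each $f^{(k)}$ depends continuously on the system. So does $f$, by persistence and uniqueness of the torus. A sequence of counterexamples with $K\to\infty$ would thus have a subsequence converging to a counterexample to Theorem 1. ∎

## 3 Results

### 3.1 CGL Model

In complex notation, the first example of [4] is
$$\dot z_j=z_j-(1-iq)|z_j|^2z_j+\varepsilon(1+id)(z_{3-j}-z_j),\qquad j=1,2,$$
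where we take $q>0$. The asymptotic phase is $\arg z_j+q\log|z_j|$. Write $z_2/z_1=e^{\rho+i\chi}$ and $\sigma=|z_1z_2|$. The phase difference is $\varphi=\chi+q\rho$, and
$$\begin{aligned}
\dot\varphi&=-2\varepsilon\big[(1-qd)\cosh\rho\sin\chi+(q+d)\sinh\rho\cos\chi\big],\\
\dot\rho&=-2\sigma\sinh\rho-2\varepsilon\big[\sinh\rho\cos\chi-d\cosh\rho\sin\chi\big],\\
\dot\sigma&=2\sigma\big(1-\sigma\cosh\rho+\varepsilon\operatorname{Re}[(1+id)(\cosh(\rho+i\chi)-1)]\big).
\end{aligned}\tag{11}$$
The hierarchy gives $\dot\varphi=\sum_k\varepsilon^kH^{(k)}(\varphi)$, with no averaging required.

**Proposition 1.** *For almost every $(q,d,\varphi)$, this series has radius of convergence zero.*

*Proof.* The recursion shows that $H^{(k)}$ is a polynomial in $q$, $d$ and $e^{\pm i\varphi}$. Its degree in $d$ and its trigonometric degree are at most $k$, because each factor $\varepsilon$ in (11) contributes at most one to each.

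Put $\varepsilon=b/q$ and $\rho=\varrho/q$. The resulting equations are analytic in $1/q$ at zero. There they reduce to $\sigma=1$ and
$$\dot\varphi=2bd\sin(\varphi-\varrho),\qquad\dot\varrho=-2\varrho+2bd\sin(\varphi-\varrho).$$
Thus $H^{(k)}$ has degree at most $k$ in $q$, and this system gives the coefficient of $q^k$.

To extract the highest harmonic, replace the sine by $e^{i(\varphi-\varrho)}/2i$. Set $\zeta=-bde^{i\varphi}/2$ and $V=-i\varrho$. Then $\dot\varphi=2i\zeta e^V$, and the invariance equation becomes
$$V=\zeta e^V(1+\zeta V').$$
The coefficients of $V(\zeta)$ are nonnegative, with $V_1=1$ and $V_k\ge kV_{k-1}$. Hence the coefficient of $q^kd^ke^{ik\varphi}$ in $H^{(k)}$ has modulus at least $2^{1-k}(k-1)!$.

Suppose that the proposition fails. Then $|H^{(k)}|\le C^k$ for all $k$ on a bounded set of positive measure in the variables $(q,d,t)$, where $t=\tan(\varphi/2)$. The function $(1+t^2)^kH^{(k)}$ is a polynomial of degree at most $4k$. By the multivariate Remez inequality [20], its maximum on a box is at most $C_1^k$ times its maximum on that set. Its coefficients therefore grow at most exponentially in $k$. Evaluating its $q^kd^k$ coefficient at $t=-i$ contradicts the factorial bound. ∎

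Theorem 2(a) nevertheless recovers the exact phase equation from this series for as long as the reduction persists. The coefficient of $\varphi$ at synchrony illustrates the mechanism. Linearizing (11) shows that it is the Taylor series of
$$-1-2\varepsilon+\sqrt{1+4\varepsilon dq-4\varepsilon^2d^2}.\tag{12}$$
Where $1+2\varepsilon>0$, its nonzero root is the stability boundary $\varepsilon=(dq-1)/(1+d^2)$ of [21].

Holding the phases fixed while solving for the amplitudes, as in [4], gives instead the slope
$$-2\varepsilon(1-qd)-\frac{2\varepsilon^2d^2(1+q^2)}{1+\varepsilon+\varepsilon qd}.$$
This differs from (12) at order $\varepsilon^3$ unless $d(1-qd)=0$, which is why we use the hierarchy (3).

### 3.2 Direct Borel Summation

It is natural to try Borel summation in $\varepsilon$ at each phase separately. This is correct near a simple repelling state, as the results of [10] for slow manifolds suggest.

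**Proposition 2.** *Let $N=2$ and $\omega=(1,1)$, and put*
$$H(\varphi)=\int_0^{2\pi}(f_2^{(1)}-f_1^{(1)})(t,t+\varphi)\,dt.$$
*Suppose that $H(\varphi_0)=0$ and $H'(\varphi_0)>0$. For each $\tau$ and all $\varphi$ near $\varphi_0$, the series $\hat f(\tau,\tau+\varphi,\varepsilon)$ is Borel summable, and its sum is $f$ for small $\varepsilon>0$.*

The proof is in Appendix A. The restriction on $\varphi$ cannot be dropped. Consider the symmetric pair with $\psi_j\in\mathbb C$ and
$$\begin{aligned}
\dot\theta_j&=1+\tfrac{\varepsilon}{2}\big[\sin(\theta_j-\theta_{3-j})+\operatorname{Re}(\psi_1+\psi_2)\big],\\
\dot\psi_j&=-(1+i)\psi_j+\varepsilon\cos(\theta_2-\theta_1).
\end{aligned}$$
Here $\dot\varphi=\varepsilon\sin\varphi$, and the reduction persists on $[0,1/2]$. At the phase difference with $\tan(\varphi/2)=e^\pi$, the torus is
$$\psi_1=\psi_2=\int_0^\infty e^{-(1+i)s/\varepsilon}\tanh(s-\pi)\,ds.$$
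The Borel sum of its expansion is the same integral taken along $\arg s=-\pi/4$. Exactly one pole, $s=\pi-i\pi/2$, lies between the two rays. By the residue theorem, each component of $f$ differs from the Borel sum of its series by
$$2\pi\varepsilon\, e^{-3\pi/(2\varepsilon)}\,\big|\sin(\pi/(2\varepsilon))\big|$$
in absolute value. Formula (10) gives the exact value at the same point.

## 4 Discussion

We have shown that the coupling functions of an analytic pair determine its phase dynamics for as long as the reduction persists. This includes locked states that are absent at weak coupling. Within a compact class of models, finitely many orders fix the dynamics to any prescribed accuracy. The thalamic pair of [4] is analytic and symmetric, so Theorem 2(a) applies to it on any interval of persistence. We have not checked how far that interval extends.

Several limitations remain. The procedure involves iterated limits, and we prove no rate of convergence or numerical stability. It does not locate the breakdown of the torus, which can be caused by an amplitude that never affects the phases. For drifting pairs, Theorem 1 gives uniqueness but no summation formula. For $N\ge3$, we do not know whether the coupling functions determine the phase equation on the whole interval without hypothesis (b).

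## Appendix A: Summation Estimates

We prove (9) and Proposition 2. Summability of parabolic invariant curves goes back to Écalle [22]; see also [23]. We include one argument that covers both statements.

We use two classical criteria. Suppose that a holomorphic function satisfies
$$\Big|g(t)-\sum_{m<K}g_mt^m\Big|\le C^{K+1}\Gamma(1+K/k)\,|t|^K\quad\text{for all }K.\tag{13}$$
If this holds on a sector of opening greater than $\pi/k$ bisected by the positive axis, then for small $t>0$ the function $g$ is given by the Borel integral of the form (9) [24]. For $k=1$, it suffices that (13) hold on a disc $\operatorname{Re}(1/t)>R_0$ [25].

**Finite histories.** Let $P(x,y)$ be holomorphic near the closure of $\Delta=\{|x|<\rho,\ |y|<\rho\}$, with $x$ scalar. Suppose that $P$ fixes the origin with linear part $(x+By,Ay)$, where $A$ has spectral radius less than one. We also allow holomorphic perturbations by a small parameter that keep the origin fixed.

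Choose and scale the norm of $y$, and then shrink $\rho$, so that differences of points and of their images satisfy
$$|\delta x_+-\delta x|\le\eta(|\delta x|+|\delta y|),\qquad|\delta y_+|\le\alpha|\delta y|+\eta|\delta x|,\qquad\alpha+3\eta<1.$$
The condition $|\delta x|\ge|\delta y|$, $\delta x\ne0$, is then preserved by $P$. Put $a=\alpha+\eta$. It follows that two orbit segments of length $n$ in $\Delta$ with the same final $x$ have final values of $y$ within $2\rho a^n$.

A *history* is an orbit $z_{-n},\dots,z_0$ in $\Delta$ with $y_{-n}=0$. The map $x_{-n}\mapsto x_0$ is holomorphic and injective. Thus $y_0=h_n(x_0)$ is holomorphic, jointly with the parameter, on an open set $\Omega_n\ni0$. Where both are defined, $|h_{n+1}-h_n|\le2\rho a^n$.

Suppose that all histories ending over a connected set containing $0$ stay in a fixed compact subset of $\Delta$. Then this set lies in $\Omega_n$, because its intersection with $\Omega_n$ is relatively open and closed. Also, any point whose whole backward orbit lies in $\Delta$ is on the graph of $\lim h_n$, wherever that limit is defined.

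Finally, suppose that $g=\sum_{n\ge0}d_n$, where $d_n$ is holomorphic and bounded by $Ca^n$ on $S\cup\{|t|<r_n\}$, with $r_n=c_0(n+1)^{-1/k}$. Cauchy's estimates and the Schwarz lemma bound the $K$th Taylor remainder of $d_n$ by $(K+1)Ca^n(|t|/r_n)^K$. Summing over $n$ gives (13) on $S$. We apply this to the successive differences of $h_n$, and of $\mathcal O$ evaluated on the graphs of $h_n$.

**Proof of (9).** Reflecting $x$ if necessary, assume that the repelling side is $x>0$. Then $c>0$ by Lemma 1(ii). Let $y$ be $\psi$ minus the formal invariant curve truncated at degree $k+2$.

For small $\rho$, the region $|y|\le|x|^{k+2}$ is forward invariant within $\Delta$. It therefore contains all histories. In this region $x_+=x+cx^{k+1}+O(x^{k+2})$, so the variable $\zeta=1/(kcx^k)$ satisfies
$$\zeta_{-j}=\zeta_0+j(1+O(\rho)).$$
It follows that $|\zeta_{-j}|\ge|\zeta_0|/2$ for $j\le n$ if either $|\arg\zeta_0|<3\pi/4$ or $|\zeta_0|\ge4n$. In both cases $|x_{-j}|\le2|x_0|$.

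Hence $\Omega_n$ contains a fixed small sector $|\arg x|<3\pi/(4k)$ and a disc of radius $c_0(n+1)^{-1/k}$. This gives (13). For small $x>0$, the backward orbit on the torus stays in $\Delta$, so $\lim h_n$ describes the torus. ∎

**Proof of Proposition 2.** Take $r=1$, solve the amplitude part of the fixed point equation, and divide the phase part by $\varepsilon$. The implicit function theorem gives an analytic branch of fixed points through $\varphi_0$. Center $(x,y)$ on this branch. Then
$$x_+=x+\varepsilon\big[H(\varphi_0+x)+O(|y|+|\varepsilon x|)\big],\qquad|y_+|\le\alpha|y|+C|\varepsilon x|.\tag{14}$$
For large $C_0$ and small complex $\varepsilon$, the region $|y|\le C_0|\varepsilon x|$ is forward invariant within $\Delta$.

Let $\xi=x+O(x^2)$ linearize the scalar vector field $H(\varphi_0+x)$. Along histories,
$$\xi_+=\big(1+\varepsilon H'(\varphi_0)+O(\varepsilon^2)\big)\xi.$$
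Thus $|\xi_{-j}|\le2|\xi_0|$ for $j\le n$ if either $\operatorname{Re}(1/\varepsilon)>R_0$ or $|\varepsilon|<c_0/(n+1)$, with $R_0$ large and $c_0$ small. For these $\varepsilon$, the set $\Omega_n$ contains a fixed disc. At fixed $\varphi$ near $\varphi_0$ we obtain (13), with $t=\varepsilon$ and $k=1$.

On the real torus, $|y|/|x|\to0$ uniformly as $\varepsilon\to0$. By (14), its backward orbits near $x=0$ stay in $\Delta$ for small $\varepsilon>0$. The limit is therefore the torus. ∎

## Appendix B: Proof of Lemma 5

We combine the two networks into one system and show that the difference of their phase velocities vanishes on its torus. Tildes refer to the second network.

**A joint torus.** Choose a trigonometric polynomial $w_a$ that is $C^1$-close to $\tilde w(\cdot,\varepsilon_0)$. Write the second amplitude equation as $\dot y=Y(\theta,y,\varepsilon)$, where $y=\tilde\psi-w_a(\theta)$. Along the torus, $\partial_yY$ is close to the matrix of the normal variational equation. It therefore generates a uniformly contracting linear system.

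Append the equation $\dot y=Y$ to the first network, so that it is driven by the phases of the first network. Let $\mathbf Q$ be the time-one map of this joint system, with $\varepsilon$ included as a variable.

At $\varepsilon_0$, the two graphs together form an invariant torus $\mathbf M_{\varepsilon_0}$. Its normal directions contract exponentially and its tangential growth is subexponential. It therefore persists to a family $\mathbf M_\varepsilon$ whose union $\mathbf M$ is $C^K$ near $\varepsilon_0$, for each $K$.

Put $D_0=\varepsilon(Z-\tilde Z)$. On $\mathbf M$ this function vanishes to infinite order at $\varepsilon=\varepsilon_0$. If $\varepsilon_0>0$, this is because it vanishes for $\varepsilon\le\varepsilon_0$. If $\varepsilon_0=0$, the two formal tori together solve the hierarchy of the joint system, whose solution is unique.

It suffices to prove that $D_0=0$ on $\mathbf M_\varepsilon$ for $\varepsilon$ near $\varepsilon_0$. Indeed, $\mathbf M_\varepsilon$ then projects to invariant graphs of both networks with the same phase velocity. By local uniqueness these graphs are their tori.

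**Finitely many functions suffice.** All forward iterates of $\mathbf Q$ are analytic near a fixed compact semianalytic neighborhood of $\mathbf M_{\varepsilon_0}$. The ring of analytic germs on such a set is Noetherian, by Frisch's theorem [26]. The ideal generated by the components of all $D_0\circ\mathbf Q^n$ is therefore generated by the components of a finite vector
$$D=(D_0,\ D_0\circ\mathbf Q,\ \dots,\ D_0\circ\mathbf Q^{n_0}).$$
In particular $|D\circ\mathbf Q|\le C|D|$. The restriction of $D$ to $\mathbf M$ also vanishes to infinite order at $\varepsilon_0$.

**Decay of jets.** Fix $z\in\mathbf M_{\varepsilon_0}$ and $K$. We claim that the $K$-jet of $D\circ\mathbf Q^n$ at $z$ tends to zero.

The first derivatives of $\mathbf Q^n$ grow subexponentially, uniformly on $\mathbf M_{\varepsilon_0}$. By induction and variation of constants, so do the derivatives of each fixed order.

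Take $C^{K+1}$ coordinates in which $\mathbf M=\{v=0\}$. Then $v\circ\mathbf Q=\mathcal A\,v$ for a $C^K$ matrix $\mathcal A$, and
$$v\circ\mathbf Q^n=(\mathcal A\circ\mathbf Q^{n-1})\cdots(\mathcal A\circ\mathbf Q)\,\mathcal A\,v.$$
Products of consecutive factors contract exponentially along the torus. Taking at most $K$ derivatives interrupts the product in at most $K$ places and produces polynomially many terms. Hence the $K$-jet of $v\circ\mathbf Q^n$ at $z$ decays exponentially.

Since $D|_{v=0}$ has zero $K$-jet on $\mathbf M_{\varepsilon_0}$, every nonzero term in the chain rule for $D\circ\mathbf Q^n$ contains a derivative of $v\circ\mathbf Q^n$. This proves the claim.

**From jets to values.** Let $\mathcal I$ be the ideal generated by $D$ in the ring of analytic germs at $z$, and let $\mathfrak m$ be the maximal ideal. The Artin–Rees lemma gives a $K$ with $\mathcal I\cap\mathfrak m^{K+1}\subset\mathfrak m\mathcal I$. The class of an element of $\mathcal I$ in the finite-dimensional space $\mathcal I/\mathfrak m\mathcal I$ is therefore a linear function of its $K$-jet.

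By the claim, the classes of the components of $D\circ\mathbf Q^n$ tend to zero. The components of $D$ span $\mathcal I/\mathfrak m\mathcal I$. So for some $n\ge1$ we can write $D\circ\mathbf Q^n=BD$ near $z$, with $B$ analytic and $\|B(z)\|<1/2$. Thus
$$|D\circ\mathbf Q^n|\le\tfrac12|D|$$
on a neighborhood of $z$.

Finitely many such neighborhoods cover $\mathbf M_\varepsilon$ for all $\varepsilon$ near $\varepsilon_0$. Let $n_1$ be the largest of their integers $n$. Following an orbit through these neighborhoods gives $|D\circ\mathbf Q^n|\le C'2^{-n/n_1}$ uniformly on $\mathbf M_\varepsilon$. Since $\mathbf Q$ maps $\mathbf M_\varepsilon$ onto itself, $D=0$ there. ∎
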